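# Continuity classes of the optimal value function in indefinite quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value function of a quadratic program with $n$ variables and $m$ linear inequality constraints is known to be continuous under a Slater condition and a strict copositivity condition. This paper measures what is lost when these conditions are dropped. We divide the pairs (objective matrix, constraint matrix) into classes so that, on the solvable problems of each class, the value is continuous in all the data. The least number of classes is exactly $(m+1)n+1$, for convex as well as for indefinite problems. The exact numbers are also found when strict copositivity alone is kept, and when the Slater condition alone is kept for all right-hand sides. If the classes may also depend on the cost vector and the right-hand side, at least $m(n-1)+1$ are still needed.

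**Key words:** Quadratic programming problem, optimal value function, continuity class, constant rank condition, lower bound

## 1. Introduction

Let $m,n\ge1$. Denote by $\mathcal P$ the space of pairs $p=(D,A)$, where $D$ is a symmetric $n\times n$ matrix and $A$ is an $m\times n$ matrix. To each $\omega=(D,A,c,b)\in\Omega:=\mathcal P\times R^n\times R^m$ corresponds the problem

$$\min\ f(x,c,D):=c^Tx+\tfrac12x^TDx,\qquad x\in\Delta(A,b):=\{x\in R^n:Ax\ge b\},\tag{1}$$

with optimal value $\varphi(\omega)\in[-\infty,+\infty]$. By the Frank–Wolfe theorem [5], problem (1) is solvable exactly when $\varphi(\omega)$ is finite. Let $\mathcal S$ be the set of such $\omega$.

Tam [13, Theorem 2.1] proved that $\varphi:\Omega\to[-\infty,+\infty]$ is continuous at $\omega\in\mathcal S$ if and only if

(a) the system $Ax>b$ has a solution, and

(b) $v^TDv>0$ for every $v\ne0$ with $Av\ge0$.

On the other hand, if $(D,A)$ is held fixed, neither condition is needed for continuity on the solvable problems (see [1] and [13, Section 4]). It is natural to look for a result between these two, in which the matrices may move within a class and no regularity is assumed. We ask how many classes such a result must have.

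For $X\subset\mathcal P$ put $\mathcal S(X)=\{\omega\in\mathcal S:(D,A)\in X\}$. We call $X$ a *continuity class* if the restriction of $\varphi$ to $\mathcal S(X)$ is continuous. No regularity is required of the set $X$. Let $N(Z)$ be the least number of continuity classes into which a set $Z\subset\mathcal P$ can be partitioned.

Let $\mathcal P_a$ be the set of pairs for which (a) holds for every $b$; equivalently, $Ax>0$ has a solution. Let $\mathcal P_b$ be the set of pairs satisfying (b). With $r=\min\{m,n\}$, the answer is as follows.

| Conditions kept | $Z$ | $N(Z)$ |
|---|---|---|
| both | $\mathcal P_a\cap\mathcal P_b$ | $1$ |
| (b) only | $\mathcal P_b$ | $mr-\frac12r(r-1)+1$ |
| (a) only, for every $b$ | $\mathcal P_a$ | $(m+1)n-m+1$ |
| neither | $\mathcal P$ | $(m+1)n+1$ |

The first line follows from Tam's theorem, and the other three are proved here. The lower bounds use only convex problems. The upper bounds hold for indefinite problems and give local Lipschitz continuity on each class.

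Continuity of $\varphi$ was studied for linear programs in [12, 15], for convex quadratic programs in [2], and for indefinite ones in [11, 13]. Lipschitz estimates for fixed matrices are given in [9, 10]. Rank conditions as a substitute for the Slater condition are classical; see [1, 8, 15].

Counting the pieces on which a function is continuous is a theme of computable analysis. Hertling [6] studied iterated discontinuity sets. Ziegler [16] found the least number of pieces for the matrix rank, for homogeneous linear equations and for symmetric diagonalization; these numbers are linear in the dimension. Our lower bounds adapt his method of iterated limits [16, Lemma 16]. We know of no earlier determination of such numbers for the optimal value of (1).

Section 2 contains a constant rank theorem and the upper bounds. The matching lower bounds are obtained in Section 3. In Section 4 the classes are allowed to depend on $c$ and $b$ too. Section 5 collects some remarks.

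Vectors carry the Euclidean norm and matrices the induced norm. We write $e_j$ for a unit coordinate vector, $E$ for the identity matrix, $z_+$ for the positive part of a vector, and $M^\dagger$ for the Moore–Penrose inverse. For $I\subset\{1,\dots,m\}$, the matrix $A_I$ consists of the rows of $A$ indexed by $I$, and

$$K_I=\begin{bmatrix}D&A_I^T\\A_I&0\end{bmatrix},\qquad K_\emptyset=D.$$

A pair is called *convex* if $D$ is positive semidefinite. Finally,

$$\tau:=\sum_{i=1}^m\min\{i,n\}=mr-\tfrac12r(r-1).$$

## 2. Continuity under constant rank conditions

We begin with two estimates. The first is a form of Hoffman's error bound [7]. The second uses the familiar device of a solution with a maximal active set (cf. [14]).

LEMMA 2.1. *If $\Delta(A,b)\neq\emptyset$, then for every $x\in R^n$*

$$\operatorname{dist}(x,\Delta(A,b))\le\max_I\|A_I^\dagger\|\cdot\|(b-Ax)_+\|.$$

*Proof.* Assume that $x\notin\Delta(A,b)$, and let $y$ be the projection of $x$ onto $\Delta(A,b)$. By the optimality conditions and Carathéodory's theorem, $y-x=A_I^T\lambda$, where $\lambda\ge0$, $A_Iy=b_I$, and the rows of $A_I$ are linearly independent. Hence $\|\lambda\|\le\|A_I^\dagger\|\,\|y-x\|$ and

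$$\|y-x\|^2=\lambda^T(b_I-A_Ix)\le\|\lambda\|\,\|(b-Ax)_+\|.$$

The assertion follows. □

LEMMA 2.2. *If $\omega\in\mathcal S$, then (1) has a solution of norm at most $\max_I\|K_I^\dagger\|\cdot\|(c,b)\|$.*

*Proof.* Choose a solution $x$ whose active set $I$ is maximal with respect to inclusion. Then $x$ is a local minimizer of $f$ on $\{z:A_Iz=b_I\}$, so $K_I(x,\mu)=(-c,b_I)$ for some $\mu$. The vector $(x',\mu')=K_I^\dagger(-c,b_I)$ solves the same linear system.

Put $v=x'-x$. Then $A_Iv=0$, while $Dv$ and $Dx+c$ lie in the range of $A_I^T$. Consequently $v^TDv=(Dx+c)^Tv=0$, and $f$ is constant on the line $x+Rv$.

If $Av\ne0$, the feasible part of this line has an endpoint. That endpoint is a solution whose active set strictly contains $I$, which is impossible. Thus $Av=0$, and $x'$ is a solution with the required bound. □

THEOREM 2.1. *Let $X\subset\mathcal P$, and suppose that $\operatorname{rank}A_I$ is locally constant on $X$ for every $I$. Then $\varphi$ is upper semicontinuous on $\mathcal S(X)$. It is locally Lipschitz on $\mathcal S(X)$ if, in addition, one of the following holds:*

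*(i) $\operatorname{rank}K_I$ is locally constant on $X$ for every $I$;*

*(ii) $X\subset\mathcal P_b$.*

*Proof.* Fix $\bar\omega=(\bar D,\bar A,\bar c,\bar b)\in\mathcal S(X)$. For a nonzero matrix $M$, the norm $\|M^\dagger\|$ is the reciprocal of the least positive singular value. It is therefore locally bounded on a set of matrices of constant rank. Choose a bounded neighborhood $U$ of $\bar\omega$ in $\mathcal S(X)$ and a constant $H$ such that $\|A_I^\dagger\|\le H$ on $U$ for all $I$.

Let $\omega,\omega'\in U$, and let $x\in\Delta(A,b)$ satisfy $\|x\|\le\rho$. Then $\|(b'-A'x)_+\|\le(1+\rho)\|\omega-\omega'\|$. By Lemma 2.1 there is $y\in\Delta(A',b')$ with $\|y-x\|\le H(1+\rho)\|\omega-\omega'\|$. Since $f$ is a polynomial in all its arguments,

$$\varphi(\omega')\le f(y,c',D')\le f(x,c,D)+L_\rho\|\omega-\omega'\|,\tag{2}$$

where $L_\rho$ depends only on $\rho$, $H$ and $U$. Taking $\omega=\bar\omega$ and a solution $x$ of that problem gives upper semicontinuity.

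Suppose that, after shrinking $U$, every problem in $U$ has a solution in one fixed ball. Then (2), used in both directions, shows that $\varphi$ is Lipschitz on $U$. Under (i), such a ball is provided by Lemma 2.2.

Under (ii), if there were no such ball, we could find $\omega_k\to\bar\omega$ in $U$ and solutions $x_k$ with $\|x_k\|\to\infty$. The numbers $f(x_k,c_k,D_k)=\varphi(\omega_k)$ are bounded above by (2). Any cluster point $v$ of $x_k/\|x_k\|$ then satisfies $\|v\|=1$, $\bar Av\ge0$ and $v^T\bar Dv\le0$, contrary to (b). □

EXAMPLE 2.1. Let $m=n=2$, and let $X$ consist of the pairs

$$D=\begin{bmatrix}d&0\\0&0\end{bmatrix},\qquad A=\begin{bmatrix}s&0\\t&0\end{bmatrix},\qquad d<0,\quad s>0>t.$$

No member of $X$ is convex, and none belongs to $\mathcal P_a$ or $\mathcal P_b$. All the ranks above are constant on $X$, so $X$ is a continuity class.

Let $\sigma(p)$ denote the list of all the numbers $\operatorname{rank}A_I$ and $\operatorname{rank}K_I$. It is unchanged when $p$ is replaced by $p\cdot Q:=(Q^TDQ,AQ)$ with $Q$ orthogonal. It is also unchanged when the rows of $A$ are multiplied by positive numbers. The next lemma shows that the sets on which $\sigma$ is constant can be regrouped into few classes.

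LEMMA 2.3. *Let $\Sigma\subset\mathcal P$ be a closed semialgebraic set of dimension $\delta$. Then $\{p\cdot Q:p\in\Sigma,\ Q\text{ orthogonal}\}$ can be partitioned into at most $\delta+1$ semialgebraic sets, on each of which $\sigma$ is locally constant.*

*Proof.* Put $Y_0=\Sigma$. Let $Y_{k+1}$ be the set of points of $Y_k$ at which $\sigma|_{Y_k}$ is not locally constant. These sets are closed and semialgebraic.

In a nonempty relatively open subset of $Y_k$, take a point at which the sum of the entries of $\sigma$ is largest. Each rank is lower semicontinuous, so $\sigma|_{Y_k}$ is constant near this point. Hence $Y_k\setminus Y_{k+1}$ is dense in $Y_k$.

For a nonempty semialgebraic set $W$ one has $\dim(\overline W\setminus W)<\dim W$ [3, Proposition 2.8.13]. Applying this to $W=Y_k\setminus Y_{k+1}$, we get $\dim Y_{k+1}<\dim Y_k$ as long as $Y_k\ne\emptyset$. Thus $Y_{\delta+1}=\emptyset$.

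Let $X_k=\{y\cdot Q:y\in Y_k,\ Q\text{ orthogonal}\}$. We claim that the sets $X_k\setminus X_{k+1}$, $0\le k\le\delta$, have the required property. Suppose that $p_\nu\to p$ in $X_k$ and $\sigma(p_\nu)\ne\sigma(p)$ for all $\nu$. Write $p_\nu=y_\nu\cdot Q_\nu$ with $y_\nu\in Y_k$. Along a subsequence, $Q_\nu\to Q$ and $y_\nu\to y\in Y_k$, where $p=y\cdot Q$. Since $\sigma(y_\nu)\ne\sigma(y)$, we have $y\in Y_{k+1}$. Hence $p\in X_{k+1}$, and the claim follows. □

THEOREM 2.2. *The sets $\mathcal P$, $\mathcal P_a$ and $\mathcal P_b$ can be partitioned into at most*

$$(m+1)n+1,\qquad(m+1)n-m+1,\qquad\tau+1$$

*semialgebraic sets, respectively, such that $\varphi$ is locally Lipschitz on $\mathcal S(X)$ for each member $X$. Moreover, $\mathcal P$ can be partitioned into at most $\tau+1$ sets $X$ such that $\varphi$ is upper semicontinuous on each $\mathcal S(X)$.*

*Proof.* For $\mathcal P$, let $\Sigma$ consist of the pairs with $D$ diagonal. Its dimension is $(m+1)n$, and by the spectral theorem its orthogonal transforms fill $\mathcal P$. Apply Lemma 2.3 and Theorem 2.1(i).

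For $\mathcal P_a$, let $\Sigma$ consist of the pairs with $D$ diagonal and all rows of $A$ of unit length. Its dimension is $n+m(n-1)$. A pair in $\mathcal P_a$ has no zero row, so normalization of the rows is a continuous semialgebraic map on $\mathcal P_a$, and it preserves $\sigma$. Take the preimages under this map of the sets given by Lemma 2.3, and apply Theorem 2.1(i).

Finally, let $\Sigma$ consist of the pairs $(0,A)$ with $a_{ij}=0$ for $j>i$. Its dimension is $\tau$. By the QR factorization of $A^T$, its orthogonal transforms are all the pairs $(0,A)$. Take the preimages under $(D,A)\mapsto(0,A)$ of the sets given by Lemma 2.3. This partitions $\mathcal P$ into at most $\tau+1$ sets on which every $\operatorname{rank}A_I$ is locally constant. Theorem 2.1 gives upper semicontinuity over these sets, and local Lipschitz continuity over their intersections with $\mathcal P_b$. □

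## 3. The least number of continuity classes

The bounds of Theorem 2.2 came from counting parameters. We now show that each of these parameters forces a new class.

A convergent sequence of pairs $p_\nu\to p$ is called a *jump* if there are $(c_\nu,b_\nu)\to(c,b)$ such that all the problems $\omega_\nu=(p_\nu,c_\nu,b_\nu)$ and $\omega=(p,c,b)$ are solvable and

$$\liminf_{\nu\to\infty}|\varphi(\omega_\nu)-\varphi(\omega)|>0.$$

The jump is *upward* if the differences $\varphi(\omega_\nu)-\varphi(\omega)$ can be taken positive, and *downward* if they can be taken negative.

LEMMA 3.1. *Let $p$ be convex, $(p,c,b)\in\mathcal S$ and $\eta>0$. For every convex pair $p'$ sufficiently close to $p$ there is $(c',b')$ such that $(p',c',b')\in\mathcal S$ and*

$$\|(c',b')-(c,b)\|<\eta,\qquad|\varphi(p',c',b')-\varphi(p,c,b)|<\eta.$$

*Proof.* Let $x$ be a solution, $\lambda$ a Lagrange multiplier and $s=Ax-b$. Thus $Dx+c=A^T\lambda$, $\lambda\ge0$, $s\ge0$ and $\lambda^Ts=0$. For $p'=(D',A')$ put

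$$c'=A'^T\lambda-D'x,\qquad b'=A'x-s.$$

Then $(x,\lambda)$ satisfies the Karush–Kuhn–Tucker conditions of the new problem. As that problem is convex, its value is $f(x,c',D')$. Now let $p'\to p$. □

LEMMA 3.2. *Let $Z$ be a set of convex pairs, and let $T_0,\dots,T_\ell$ be nonempty subsets of $Z$. Suppose that, for $k<\ell$, every $p\in T_k$ is the limit of a jump with terms in $T_{k+1}$. Then $N(Z)\ge\ell+1$.*

*If all these jumps are upward (respectively, downward), the same bound holds for partitions of $Z$ into sets $X$ such that $\varphi$ is upper (respectively, lower) semicontinuous on $\mathcal S(X)$.*

*Proof.* Fix a partition of $Z$ of the kind considered. We show by backward induction on $k$ that every open neighborhood $U$ of a point $p\in T_k$ meets at least $\ell-k+1$ members of the partition. For $k=\ell$ this is clear.

Let $k<\ell$, and let $X$ be the member containing $p$. Take a jump $p_\nu\to p$ with terms in $T_{k+1}$, and associated problems $\omega_\nu\to\omega$. Suppose that $p_\nu\in\overline X$ for infinitely many $\nu$. For these $\nu$, Lemma 3.1 gives $\omega'_\nu\in\mathcal S(X)$ with

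$$\|\omega'_\nu-\omega_\nu\|<1/\nu,\qquad|\varphi(\omega'_\nu)-\varphi(\omega_\nu)|<1/\nu.$$

This contradicts the continuity, or the relevant semicontinuity, of $\varphi|_{\mathcal S(X)}$ at $\omega$.

Hence $U\setminus\overline X$ is an open neighborhood of some $p_\nu$. By induction it meets at least $\ell-k$ members, and none of them is $X$. Since $U$ also meets $X$, the induction is complete. □

We can now prove the main result.

THEOREM 3.1. *For all $m,n\ge1$,*

$$N(\mathcal P)=(m+1)n+1,\qquad N(\mathcal P_a)=(m+1)n-m+1,\qquad N(\mathcal P_b)=\tau+1.$$

*These numbers do not change if each of the three sets is replaced by its subset of convex pairs.*

*Proof.* By Theorem 2.2, only the lower bounds for convex pairs need to be proved.

*The sets $\mathcal P$ and $\mathcal P_a$.* Take $D=\operatorname{diag}(d_1,\dots,d_n)$, and list the $(m+1)n$ free entries in the order

$$a_{11},\dots,a_{m1},d_1;\quad a_{12},\dots,a_{m2},d_2;\quad\dots;\quad a_{1n},\dots,a_{mn},d_n.$$

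Let $T_k$ consist of the pairs in which the first $k$ listed entries are positive and the others are zero. Fix $p\in T_k$ with $k<(m+1)n$. Let $p_\varepsilon\in T_{k+1}$ be obtained by giving the next entry the value $\varepsilon>0$. We check that $p_\varepsilon\to p$ is a jump as $\varepsilon\downarrow0$. Note that $\varphi(p,0,0)=0$.

*Case 1: the next entry is $a_{i1}$.* Here $D=0$. Put $c_\varepsilon=\sqrt\varepsilon\,e_1$ and $b_\varepsilon=\sqrt\varepsilon\,e_i$, so that $(c_\varepsilon,b_\varepsilon)\to0$. The perturbed problem is to minimize $\sqrt\varepsilon\,x_1$ subject to $x_1\ge1/\sqrt\varepsilon$. Its value is $1$, so we have an upward jump.

*Case 2: the next entry is $d_j$.* Put $c_\varepsilon=-\sqrt\varepsilon\,e_j$ and $b_\varepsilon=0$. The perturbed objective is at least

$$\tfrac12\varepsilon x_j^2-\sqrt\varepsilon\,x_j\ge-\tfrac12.$$

The value $-\frac12$ is attained at $x=e_j/\sqrt\varepsilon$, which is feasible because $A\ge0$. We have a downward jump.

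*Case 3: the next entry is $a_{ij}$ with $j\ge2$.* Keep $c=0$ and $b=e_i$ fixed. The problem for $p$ is feasible, since the first column of $A$ is positive. Its objective is nonnegative, so it has a solution. The $i$-th constraint involves only $x_1,\dots,x_{j-1}$ and forces one of them to be nonzero. As $d_1,\dots,d_{j-1}>0$, we get $\varphi(p,0,e_i)>0$.

For $p_\varepsilon$, the point $x=e_j/\varepsilon$ is feasible. It has zero cost because $d_j=0$. Hence $\varphi(p_\varepsilon,0,e_i)=0$, and we have a downward jump.

Lemma 3.2, applied to $T_0,\dots,T_{(m+1)n}$, gives the bound for $\mathcal P$. For $k\ge m$ the first column of $A$ is positive, so $T_k\subset\mathcal P_a$. Applying the lemma to $T_m,\dots,T_{(m+1)n}$ gives the bound for $\mathcal P_a$.

*The set $\mathcal P_b$.* Fix $D=E$, so that (b) holds. Starting from $A=0$, we build the rows $\alpha_1,\dots,\alpha_m$ of $A$ one after another. With $q=\min\{i-1,n\}$, the row $\alpha_i$ is built by the following steps:

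- for $t=1,\dots,q$, subtract $\varepsilon_t\alpha_t$ from $\alpha_i$;
- then, if $i\le n$, add $\varepsilon_ie_i^T$ to $\alpha_i$.

Each step uses its own arbitrary positive coefficient. Row $i$ takes $\min\{i,n\}$ steps, so there are $\tau$ steps in all. Let $T_k$ be the set of pairs obtainable after $k$ steps.

When row $i$ is being built, the rows $\alpha_1,\dots,\alpha_q$ are linearly independent and supported on the first $q$ coordinates. We show that each step gives an upward jump as its coefficient tends to zero.

Consider the $t$-th subtraction. Choose $v\in R^n$ with $\alpha_tv=1$ and $\alpha_lv=0$ for $l\le q$, $l\ne t$. Put $b_l=-1$ for $q<l<i$, and $b_l=0$ for all other $l$. For a sufficiently small $\eta>0$, the point $\eta v$ is feasible before the step. Fix such an $\eta$ and put $c=-\eta v$. Then

$$f(x,c,E)=\tfrac12\|x-\eta v\|^2-\tfrac12\eta^2\|v\|^2,$$

so $\eta v$ is optimal before the step. After the step, the origin is feasible, and every feasible $x$ satisfies

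$$\alpha_lx\ge0\quad(l\le q),\qquad\sum_{l\le t}\varepsilon_l\,\alpha_lx\le0.$$

Hence $\alpha_tx=0$. The value has increased by at least $\eta^2/(2\|\alpha_t\|^2)$, a number independent of $\varepsilon_t$.

For the additional step in a row $i\le n$, put $b=0$ and $c=e_i$. Before the step, $x=-e_i$ is feasible and the value is $-\frac12$. After it, feasibility implies

$$\varepsilon_ix_i\ge\sum_{l<i}\varepsilon_l\,\alpha_lx\ge0,$$

and the value is $0$. Lemma 3.2 now gives the bound $\tau+1$. □

The directions of the jumps yield counterparts of the semicontinuity theorems in [13, Section 3].

COROLLARY 3.1. *Consider partitions of $\mathcal P$ into sets $X$. The least number of sets for which $\varphi$ is upper semicontinuous on every $\mathcal S(X)$ is $\tau+1$. For lower semicontinuity, the least number lies between $(m+1)n-m+1$ and $(m+1)n+1$.*

*Proof.* The jumps used for $\mathcal P_b$ are upward, and those used for $\mathcal P_a$ are downward. Apply Lemma 3.2 and Theorem 2.2. □

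Theorem 2.1 involves the ranks of many matrices. The next corollary shows that no short list of matrices of size $O(m+n)$ can replace them when $m$ and $n$ are large.

COROLLARY 3.2. *Let $M_1,\dots,M_s$ be continuous matrix-valued functions on $\mathcal P$. Suppose that every set on which their ranks are all constant is a continuity class. Then*

$$\sum_{l=1}^s\max_{p\in\mathcal P}\operatorname{rank}M_l(p)\ge(m+1)n.$$

*Proof.* Each rank is lower semicontinuous, and hence locally constant on every level set of $\sum_l\operatorname{rank}M_l$. Continuity is a local property, so these level sets are continuity classes. By Theorem 3.1, at least $(m+1)n+1$ of them are nonempty. □

EXAMPLE 3.1. Let $m=n=1$, $D=[d]$ and $A=[a]$. The construction of Section 2 gives three classes: the origin, the two coordinate axes with the origin removed, and the set $\{da\ne0\}$. By Theorem 3.1, no partition of the $(d,a)$-plane into two sets, however irregular, consists of continuity classes.

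## 4. Classes that depend on all the data

In the proof of Theorem 3.1, the vectors $c$ and $b$ were chosen anew for each jump. One might hope to do much better by letting the classes depend on these vectors. The following theorem shows that at most $m+n$ classes can be saved, even if jumps of a fixed size are tolerated.

THEOREM 4.1. *Let $\gamma\ge0$. Suppose that $\mathcal S$ is partitioned into $M$ arbitrary sets, and that for each member $W$ and each $\omega\in W$,*

$$\liminf_{\omega'\to\omega,\ \omega'\in W}\varphi(\omega')\ge\varphi(\omega)-\gamma.\tag{3}$$

*Then $M\ge m(n-1)+1$. The same is true if $\mathcal S$ is replaced by the set of solvable problems whose pairs are convex and belong to $\mathcal P_a$.*

*Proof.* Put $\Gamma=\gamma+1$. We use problems with the following data, where $a_j$ denotes the $j$-th column of $A$:

$$D=\operatorname{diag}(0,d_2,\dots,d_n)\ \text{ with } d_j\ge0,\qquad a_1=(1,\dots,1)^T,\qquad c=e_1,\qquad b_i=-\Gamma i.$$

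Their pairs are convex and belong to $\mathcal P_a$. Let $\Lambda=\{\lambda\in R^m:\lambda\ge0,\ \sum_i\lambda_i=1\}$ and

$$g(\lambda)=b^T\lambda-\sum_{j:\,d_j>0}\frac{(a_j^T\lambda)^2}{2d_j}.$$

The problems are feasible, so duality for convex quadratic programs [4] gives

$$\varphi=\max\{g(\lambda):\lambda\in\Lambda,\ a_j^T\lambda=0\text{ for all }j\ge2\text{ with }d_j=0\}\tag{4}$$

whenever the set on the right is nonempty.

Call such a problem *ready at $j$*, where $2\le j\le n+1$, if the following conditions hold:

- $d_2,\dots,d_{j-1}>0$, while $d_l=0$ and $a_l=0$ for $l\ge j$;
- the rows can be ordered as $i_1,\dots,i_m$ so that the numbers

$$g_t=\max\{g(\lambda):\lambda\in\Lambda,\ \lambda_{i_1}=\dots=\lambda_{i_{t-1}}=0\},\qquad1\le t\le m,$$

satisfy $g_{t+1}\le g_t-\Gamma$ for $t<m$.

By (4), the value of a ready problem is $g_1$. The problem with $D=0$ and $a_2=\dots=a_n=0$ is ready at $2$, with $g_t=-\Gamma t$.

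Let $j\le n$. We pass from a problem ready at $j$ to one ready at $j+1$ in $m$ steps. Each step can be taken arbitrarily small, and each lowers the value by at least $\Gamma$.

In step $t<m$, set $a_{i_tj}=\varepsilon_t$, where $\varepsilon_1>\varepsilon_2>\dots>0$. The equation $a_j^T\lambda=0$ in (4) then means that $\lambda_{i_1}=\dots=\lambda_{i_t}=0$. Thus the value falls from $g_t$ to $g_{t+1}$.

In step $m$, set $a_{i_mj}=\varepsilon_m$ and $d_j=\varepsilon_m^3$, where $\varepsilon_m>0$ is smaller than the preceding coefficients. The function $g$ is replaced by

$$\tilde g(\lambda)=g(\lambda)-\frac{(a_j^T\lambda)^2}{2\varepsilon_m^3}.$$

On the face of $\Lambda$ spanned by $e_{i_1},\dots,e_{i_t}$, the minimum of $a_j^T\lambda$ is $\varepsilon_t$. The maximum of $\tilde g$ on this face therefore differs from $-\varepsilon_t^2/(2\varepsilon_m^3)$ by at most $\max_\Lambda|g|$, a number independent of $\varepsilon_m$.

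As $\varepsilon_m\downarrow0$, these $m$ maxima tend to $-\infty$, and the gaps between consecutive ones tend to $+\infty$. So, for all sufficiently small $\varepsilon_m$, the new problem is ready at $j+1$ with the reversed order $i_m,\dots,i_1$, and its value is at most $g_m-\Gamma$.

There are $\ell=m(n-1)$ steps in all. We claim that if $\omega$ is obtained after $k$ steps, then every open neighborhood $U$ of $\omega$ contains points of value at most $\varphi(\omega)$ from $\ell-k+1$ different members of the partition. For $k=\ell$ this is clear.

Let $k<\ell$, and let $W$ be the member containing $\omega$. By (3), we may shrink $U$ so that $\varphi>\varphi(\omega)-\Gamma$ on $U\cap W$. Take the next step so small that the resulting problem lies in $U$. By backward induction, $U$ contains points of value at most $\varphi(\omega)-\Gamma$ from $\ell-k$ different members. None of these members is $W$. Adding $\omega$ itself proves the claim, and the case $k=0$ proves the theorem. □

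COROLLARY 4.1. *Let $\kappa(m,n)$ be the least number of sets in a partition of $\Omega$ such that $\varphi$, with values in $[-\infty,+\infty]$, is continuous on each set. Then*

$$m(n-1)+1\le\kappa(m,n)\le(m+1)n+3.$$

*In particular, $\kappa(m,n)/(mn)\to1$ as $\min\{m,n\}\to\infty$.*

*Proof.* The lower bound follows from Theorem 4.1. For the upper bound, add the sets $\{\varphi=+\infty\}$ and $\{\varphi=-\infty\}$ to the sets $\mathcal S(X)$ given by Theorem 2.2. □

## 5. Concluding remarks

The continuity theorem of [13] extends to all solvable problems, and continuity improves to local Lipschitz continuity, once the matrix pairs are divided into $(m+1)n+1$ classes. No division of the pairs into fewer classes gives even continuity.

Convex and indefinite problems have different conditions for continuity at a point [2, 13]. By Theorem 3.1 they nevertheless need the same number of classes. The number does depend on condition (b). For $m=n$ it is about $n^2/2$ when (b) is kept and about $n^2$ when (b) is dropped. For fixed $m$ and $n\to\infty$, it stays bounded in the first case and grows linearly in the second.

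Theorem 4.1 also bounds the discrete advice, in the sense of [16], that a numerical method needs. Consider a method that reads finitely many approximations of the data of a solvable problem, receives one of $M$ possible hints, and returns the value within a fixed absolute error $\gamma/2$. Its answer for one problem is also an answer for all nearby problems with the same hint. Hence (3) holds for the partition by hints, and $M\ge m(n-1)+1$.

We have not determined the exact value of $\kappa(m,n)$, nor the exact number for lower semicontinuity in Corollary 3.1.
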